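# Minimax Limits of the Oracle Rate for Partially Linear Additive Modal Regression with Diverging Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the partially linear additive model with $p$ linear terms and $d$ additive components of smoothness $r$. The error has conditional mode zero, and its density has smoothness $s\ge2$ and may depend on the covariates. The design density is bounded above and below relative to a product measure, no sparsity is assumed, and either $d=0$ or $d\ge(\log n)^2$. Let $\Delta\le1$ be the rate at which a sieve estimates the whole regression function. We prove that no estimator of one coefficient or one component has worst-case error of smaller order than $(\Delta/\log n)^{s-1}$, even for a known design. If $r>(s-1)(s-2)/(2s+1)$, the minimax rate is the oracle rate plus $\Delta^{s-1}$, up to logarithms. For every $r>0$, we find the exact range of polynomial growth of $p$ and $d$ in which a coefficient keeps its oracle exponent. For $s=3$ and $r=2$, it is $p\le n^{1/2}$ and $d\le n^{12/35}$.

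**Keywords:** High Dimensional Data, Partially Linear Additive Model, Modal Regression, Minimax Lower Bound, Oracle Rate

## 1. Introduction

A central question for a large regression model is whether one term can be estimated as accurately as if all the others were known. For the conditional mean in a linear model, least squares achieves this order of accuracy even when the number of covariates is half the sample size. We show that the conditional mode behaves very differently.

We observe $n$ independent copies of $(X,Z,Y)$, where

$$Y=\mu(X,Z)+\varepsilon,\qquad \mu(X,Z)=\beta_0+\sum_{k=1}^{p}\beta_kX_k+\sum_{l=1}^{d}g_l(Z_l),\tag{1}$$

and $p,d$ may grow with $n$. Xia and Zhang [1] fit this model with splines, an adaptive bridge penalty and the kernel objective of Yao, Lindsay and Li [2]. They state an oracle property and rates that contain neither $p$ nor $d$. Their condition (B6) requires $E\{\phi_h'(\varepsilon)\mid X,Z\}=0$ for a Gaussian kernel with fixed bandwidth. This holds for symmetric errors but generally fails for skewed errors with mode zero. The natural improvement replaces (B6) by the assumption that the conditional mode is zero. We determine how far dimension-free rates survive this change.

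For a fixed number of regressors, Kemp and Santos Silva [3] and Yao and Li [4] obtain rates up to $n^{-2/7}$. This is the case $s=3$ of the optimal rate for a mode, given by Tsybakov [5]. Krief [6] adds a nonparametric term. Zhang, Kato and Ruppert [7] allow growing dimension under linear conditional quantiles. In a related nonregular threshold model, Feng et al. give minimax rates for the whole vector [8] and tests for one coordinate [9]. We know of no published lower bound for one term of a modal regression that grows with the number of other terms.

For the conditional mean, oracle and minimax results for one additive component are given in [10, 11, 12]. Lu [13] finds a polynomial loss for one coefficient when $p/n$ stays above one and the design covariance is unknown. Koltchinskii and Zhilova [14] obtain a rate of the form "parametric rate plus a power of the global error" for least favourable smooth functionals of a Gaussian mean. Here a rate of that shape arises for a single coordinate, with a known design and $p$ far below $n$.

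The main lower bound adds a small ripple to the error density. The ripple moves the mode, but its phase is tied to the other terms of the model, which cannot be estimated well enough to find it. Oscillating perturbations of this kind come from deconvolution [15] and continuous learning with errors [16], and our two-copy argument follows the leftover hash lemma [17]. The upper bound uses unbiased estimation of Taylor polynomials [18] and truncation across resolution levels in the spirit of Robins et al. [19].

## 2. Approximation Method

Fix $s\ge2$, $r>0$ and a sufficiently large constant $L$. Constants $c,C$ do not depend on $n,p,d$ or the unknown law, and $n$ is large. We write $x\preceq y$ for $x\le(\log n)^Cy$. Put $\alpha=s-1$, $a=(2s+1)/(s-1)$ and

$$\rho=\sqrt d\,(d/n)^r,\qquad \Delta=\max\{(p/n)^{1/a},\rho^{1/(ar+1)}\},\qquad \delta_\beta=n^{-1/a},\qquad \delta_g=n^{-r/(ar+1)}.$$

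The last two are the oracle rates for one coefficient and one component.

Let $U=(X,Z)$. Let $\nu$ be a product probability measure under which each $Z_l$ is uniform on $[0,1]$ and each $X_k$ has mean zero, variance one and $|X_k|\le L$. The norm $\|\cdot\|$ and inner product are those of $L_2(\nu)$. We call $t$ *additive* if it has the form of $\mu$ in (1) with centred components $t_l$, and we set

$$\|t\|_*=\|t\|+\max_l\|t_l\|_\infty .$$

For $0<w\le1$, let $K_w\ge1$ be the smallest power of two that is at least $(\sqrt d/w^\alpha)^{1/r}$. Let $S_w$ consist of the additive functions whose components are polynomials of degree less than $r$ on each of $K_w$ equal cells. Let $\Pi_w$ be the projection on $S_w$, and let $D_w=p+dK_w$. The kernel $\mathcal K_w$ of $\Pi_w$ does not depend on the marginals of $X$, and $\mathcal K_w(u,u)\le CD_w$. With $w_0=\Delta^{1/\alpha}$,

$$D_w/n\le\mathcal N(w):=p/n+2(\rho/w^\alpha)^{1/r},\qquad \mathcal N(w_0)\le3w_0^{2\alpha+3}.\tag{2}$$

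Let $k$ be an even, smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $k_v(y)=k(y/v)/v$. The modal objective on a set $\mathcal A$ is

$$Q_{\mathcal A}(m)=\sum_i1\{U_i\in\mathcal A\}\,k_{w_0}(Y_i-m(U_i)).$$

## 3. Asymptotic Properties and Minimax Limits

The Hölder ball $H_r(L)$ consists of functions whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, the last being Hölder of order $r-\lceil r\rceil+1$ with constant $L$. We use the following conditions.

(A1) $|\beta_k|\le L$ for $0\le k\le p$, $g_l\in H_r(L)$ and $\int_0^1g_l=0$. The set of such $\mu$ is denoted by $\Theta$.

(A2) $U$ has a density $f_U\in[1/L,L]$ with respect to some $\nu$ as above.

(A3) For every $u$, the conditional density $f(\cdot|u)$ of $\varepsilon$ belongs to $H_s(L)$, and $f(0|u)-f(y|u)\ge L^{-1}\min(y^2,1)$ for all $y$.

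(A4) $p\ge1$, $\Delta\le1$, and either $d=0$ or $d\ge(\log n)^2$.

Let $\mathcal P_n$ be the set of laws satisfying (A1)–(A3).

**Remark 1** Condition (A3) lets the error law vary with the covariates, as (B5) and (B6) of [1] do. Our lower bounds use this freedom, and say nothing about the submodel with independent errors. Condition (A2) restricts the joint design law, so it is stronger than the marginal condition (B2) of [1].

We begin with the lower bounds. Define $\Lambda=\delta_\beta\min\{(\rho/\delta_\beta)^{1/(ar+1)},d^{1/a}\}$.

**Theorem 1** Under (A4), with infima over all estimators,

(i) $\displaystyle\inf_{\hat\beta_1}\sup_{\mathcal P_n}P\Big(|\hat\beta_1-\beta_1|\ge c\big\{\delta_\beta+(\Delta/\log n)^{s-1}+\Lambda/\log n\big\}\Big)\ge\frac14$;

(ii) if $d>0$, $\displaystyle\inf_{\hat g_1}\sup_{\mathcal P_n}P\Big(\|\hat g_1-g_1\|\ge c\big\{\delta_g+(\Delta/\log n)^{s-1}\big\}\Big)\ge\frac14$.

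Both bounds hold already for unimodal errors and the known design $U\sim\nu$ with $X_k=\pm1$.

For the upper bounds, put $r_s=(s-1)(s-2)/(2s+1)$.

**Theorem 2** Assume (A4) and fix $0<\kappa\le ar$. Under every law in $\mathcal P_n$, with probability at least $1-1/n$, the estimators of Section 4 satisfy

(i) $\max_{1\le k\le p}|\hat\beta_k-\beta_k|\preceq\delta_\beta+\Delta^{s-1}+\rho\Delta^{-\kappa}$;

(ii) $\max_{l}\|\hat g_l-g_l\|\preceq\delta_g+\Delta^{s-1}+\rho\Delta^{-\kappa}$.

If $r>r_s$, the choice $\kappa=a(r-r_s)$ gives $\rho\Delta^{-\kappa}\le\Delta^{s-1}$. The minimax rates are then, up to logarithms,

$$\delta_\beta+\Delta^{s-1}\qquad\text{and}\qquad\delta_g+\Delta^{s-1}.$$

Finally we describe the oracle region. Call a rate $\delta$ *attainable* if, for every $\kappa>0$, some estimator has error $O_p(n^\kappa\delta)$ uniformly over $\mathcal P_n$.

**Theorem 3** Let $p=\lceil n^{\gamma_p}\rceil$ and $d=\lceil n^{\gamma_d}\rceil$, where $0\le\gamma_p<1$ and $0<\gamma_d<2r/(2r+1)$.

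(i) For every $r>0$, the rate $\delta_\beta$ is attainable for $\beta_1$ if and only if

$$\gamma_p\le\frac{s-2}{s-1}\quad\text{and}\quad \Big(r+\frac12\Big)\gamma_d\le r-\max\Big\{\frac r{s-1}+\frac1{2s+1},\ \frac{s-1}{2s+1}\Big\}.$$

(ii) For $r\ge r_s$, the rate $\delta_g$ is attainable for $g_1$ if and only if

$$\gamma_p\le1-\frac{ar}{(s-1)(ar+1)}\quad\text{and}\quad\gamma_d\le\frac{2r}{2r+1}\cdot\frac{s-2}{s-1}.$$

**Remark 2** Since $r_3=2/7$, the rates are sharp up to logarithms for $2\le s\le3$ throughout the range $r>1/2$ of [1]. For variable selection, thresholding at the bounds of Theorem 2 removes every null term and keeps every term larger than twice its bound. Conversely, the proof of Theorem 1 shows that a term of size $c(\Delta/\log n)^{s-1}$ can be indistinguishable from a null term.

## 4. Estimation Algorithm and Parameter Selection

### 4.1. Estimation Algorithm

Split the sample into three equal parts. The tuning quantities $\mathcal W,\mathcal W_m,b,\tau,M$ are specified in Section 4.2.

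**Step 1 (pilot).** On the first part, maximize $Q_{\mathcal A}$, with $\mathcal A$ the whole space, over a smallest $C\Delta$-net of $\Theta$ in $\|\cdot\|$. Call the result $\tilde\mu$.

On the second part, for each $l$ and each of the $K_{w_0}$ cells $I$, take $\mathcal A=\{z_l\in I\}$ and maximize $Q_{\mathcal A}(\tilde\mu-\tilde g_l+P)$. Here $P(z_l)$ ranges over a smallest uniform $1/n$-net of the polynomials of degree less than $r$ that are bounded by $C$ on $I$. The maximizers form a function $\check g_l$.

Choose $\mu_0\in\Theta$, with components $g_{0l}$, to minimize $\|\mu_0-\tilde\mu\|+\max_l\|g_{0l}-\check g_l\|_\infty$ to within $1/n$. If $s=2$, return $\mu_0$.

**Step 2 (correction).** Divide the third part into blocks of size $n'$, and define

$$\hat\Pi_w[W,F]=\frac1{n'}\sum_{i\in\text{block}}W(Y_i-\mu_0(U_i))\,F(U_i)\,\mathcal K_w(U_i,\cdot).$$

Every use of this symbol takes a new block. Let $J=\lceil\alpha\rceil-1$ and $W_{j,v}=(-1)^{j+1}k_v^{(j+1)}/j!$. Put $\dot W_{j,1}=W_{j,1}$, and $\dot W_{j,v}=W_{j,v}-W_{j,2v}$ for $v=1/2,1/4,\dots$.

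We build estimators $T_w\in S_w$ of $e=\mu-\mu_0$, starting from $T_{w_0}=0$. Suppose that $T_{w'}$ is defined for all $w'\in\mathcal W_m$. Form $J$ independent copies of this family, with increments $\dot T^{(i)}_{w'}=T^{(i)}_{w'}-T^{(i)}_{2w'}$. For $w\in\mathcal W_{m+1}\setminus\mathcal W_m$, put

$$F_0=\hat\Pi_w[W_{0,w},1]+\sum\hat\Pi_w\big[\dot W_{j,v},\ \dot T^{(1)}_{w_1}\cdots\dot T^{(j)}_{w_j}\big].\tag{3}$$

The sum is over $1\le j\le J$, $w_i\in\mathcal W_m\setminus\{w_0\}$ and dyadic $v\le1$, with $v<b$ when $j=1$, subject to

$$v^{\alpha-j}(w_1\cdots w_j)^\alpha\ge w^\alpha.\tag{4}$$

**Step 3 (inversion).** Put $F_{i+1}=F_i+\tau\hat\Pi_w[W_{1,b},F_i]$ and $T_w=\tau\sum_{i<M}F_i$. Repeat Steps 2 and 3 until all of $\mathcal W$ is covered.

**Step 4 (output).** Form $\lceil C\log n\rceil$ independent copies of the family $(T_w)$. Estimate a coefficient $\langle t,e\rangle$ by the median of the copies of $\langle t,T_w\rangle$, and add the resulting correction to the pilot.

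- For $\beta_k$, use $t=x_k$ and the smallest $w\in\mathcal W$ with $w^\alpha\ge\delta_\beta$.
- For $g_l$, use the smallest $w\in\mathcal W$ with $w^\alpha\ge\delta_g$. Let $t$ range over an orthonormal basis of the centred piecewise polynomials in $z_l$, of degree less than $r$, on $\lceil w^{-\alpha/r}\rceil$ equal cells.

### 4.2. The Selection of Bandwidths and Tuning Parameters

Let $\kappa'=\min(\kappa/r,1)/10$. Let $b$ be the dyadic number in $[\Delta^{\kappa'},2\Delta^{\kappa'})$, and put $\eta=b^{\min(\alpha-1,1)}$. Define

$$\mathcal W=\{w=2^{-i}w_0:\ i\ge0,\ w^\alpha\ge\max(\Delta^\alpha,\rho\Delta^{-\kappa})\},\qquad \mathcal W_m=\{w\in\mathcal W:w^\alpha\ge\eta^m\Delta\}.$$

Take $\tau=1/(L^2\int|k|)$ and $M=\lceil C\log n\rceil$.

If $\Delta>(\log n)^{-C_0}$ for a large constant $C_0$, return zero instead of running the algorithm. Otherwise $\mathcal W_m=\mathcal W$ after a bounded number of stages. Since $w\ge\Delta$ and $w_i^\alpha\le\Delta$, condition (4) forces $v\ge w$. The number of blocks is therefore at most a power of $\log n$, and we can take $n\preceq n'$.

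The procedure uses $s,r,L$, and Step 1 is an exhaustive search. We claim neither adaptivity nor computational efficiency.

## 5. Numerical Illustration

Table 1 evaluates the formulas of Theorem 3. No simulation is involved.

**Table 1.** Oracle rates and the largest growth exponents $(\gamma_p,\gamma_d)$ that allow them.

| $s$ | $r$ | $\delta_\beta$ | limit for $\beta_1$ | $\delta_g$ | limit for $g_1$ |
|---|---|---|---|---|---|
| 3 | 1 | $n^{-2/7}$ | $(1/2,\ 5/21)$ | $n^{-2/9}$ | $(11/18,\ 1/3)$ |
| 3 | 2 | $n^{-2/7}$ | $(1/2,\ 12/35)$ | $n^{-1/4}$ | $(9/16,\ 2/5)$ |
| 4 | 2 | $n^{-1/3}$ | $(2/3,\ 22/45)$ | $n^{-2/7}$ | $(5/7,\ 8/15)$ |
| 7 | 1 | $n^{-2/5}$ | $(5/6,\ 2/5)$ | $n^{-2/7}$ | not determined |

For $s=3$ and $d=0$, the minimax rate for one coefficient is $n^{-2/7}+(p/n)^{4/7}$, up to logarithms. For $s=2$ it is $(p/n)^{1/5}$, which the pilot already attains for the whole vector.

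## 6. Proof of Theorems

### 6.1. Lower Bounds

Here $U\sim\nu$ and $X_k=\pm1$. Fix the following smooth functions.

- $f_0$ is a compactly supported unimodal density, equal to $f_0(0)-y^2/2$ on some $[-y_0,y_0]$ with $y_0\le1$.
- $\chi$ is the convolution of $1_{[-2,2]}$ with an even smooth density supported in $[-1,1]$. It equals one on $[-1,1]$, and its Fourier transform vanishes at the nonzero multiples of $\pi$.
- $\chi_2$ is supported in $(-y_0,y_0)$, has integral zero, and equals $y^2/2$ for $|y|\le y_0/2$.
- $\psi$ is supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$.

**Lemma 1** There is $c_0>0$ with the following property. Let $0<\lambda\le w\le c_0$, $w/\lambda\in\pi\mathbb N$, $|A|\le c_0w^\alpha$, $|\zeta|\le c_0\lambda^\alpha$, $|B|\le c_0$ and $\vartheta\in\mathbb R$. Then

$$f(y)=f_0(y)+\chi(y/w)\{Ay+\zeta\lambda\sin(y/\lambda-\vartheta)\}-B\chi_2(y)\tag{5}$$

is a density with $|f-f_0|\le f_0/4$. If $B=0$, then $\int(f-f_0)^2/f_0\le w^{2s+1}$. If $|m|\le w$ and

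$$(1+B)m=A+\zeta\cos(m/\lambda-\vartheta),\tag{6}$$

then $f(m+\cdot)$ is unimodal and satisfies (A3).

*Proof.* The three perturbations integrate to zero and are supported in $(-y_0,y_0)$. For $j\le\lceil s\rceil$, their $j$th derivatives are bounded by $Cc_0w^{s-j}$, $Cc_0\lambda^{s-j}$ and $Cc_0$, respectively. By interpolation, their Hölder norms of order $s$ are at most $Cc_0$. The first two are bounded by $Cc_0w^s$ and are supported on an interval of length $6w$. For small $c_0$, this gives both bounds on $f-f_0$.

Moreover, $f''\le-1/2$ on $[-y_0,y_0]$, and $f=f_0$ elsewhere. Equation (6) says that $f'(m)=0$. Hence $f$ is unimodal and $f(m)-f(m+y)\ge\frac14\min(y^2,y_0^2/4)$. ∎

**Lemma 2** Let $\xi$ be uniform on $\{\pm1\}^D$. Given $\xi$, take at most $n$ independent observations, each with chi-square divergence at most $D/(16n)$ from $\nu\otimes f_0$. Any possibly randomized estimator $\xi'\in\{\pm1\}^D$ is within Hamming distance $D/4$ of $\xi$ with probability at most $e^{-D/32}$.

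*Proof.* If the observations had law $\nu\otimes f_0$, the probability would be at most $e^{-D/8}$ by Hoeffding's inequality. The likelihood ratio has second moment at most $e^{D/16}$. Apply the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 1** We treat each term separately. The conditional density of $Y$ is always (5), with unspecified parameters among $A,\zeta,B$ equal to zero. Below, $c_1$ is a small constant.

We use two standard reductions. First, suppose that two mixtures of sample laws are within $1/2$ in total variation and have fixed targets at distance $2\delta$. Then every estimator errs by at least $\delta$ with probability at least $1/4$ under some law in the mixtures. Second, suppose that (6) holds with $m=\mu(u)$ except on a set of $\nu$-measure at most $n^{-4}$. Replacing the density on that set by $f_0(y-\mu(u))$ gives a law in $\mathcal P_n$, and changes the law of the sample by at most $n^{-3}$.

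*The oracle terms.* For $\delta_\beta$, take $w^{2s+1}=c_1/n$ and compare $A=0$ with $A=c_0w^\alpha x_1$. The chi-square divergence of the samples is at most $e^{c_1}-1$.

For $\delta_g$, take $w^{2s+1}=c_1\delta_g^a$, $D=\lceil\delta_g^{-1/r}\rceil\ge n\delta_g^a$ and

$$A=g_1(z_1)=c_0w^\alpha\sum_{j=0}^{D-1}\xi_j\psi(Dz_1-j)/\|\psi\|_\infty .$$

This function lies in $H_r(L)$ for small $c_1$. Apply Lemma 2 to the sign vector whose function is closest to $\hat g_1$.

*The term $(\Delta/\log n)^\alpha$.* If $\Delta=(p/n)^{1/a}$ and $p<(\log n)^2$, this term is at most $\delta_\beta\le\delta_g$, and we are done. Otherwise define $t_\xi$ as follows.

- If $\Delta=(p/n)^{1/a}$, put $N=D=p-1$ and $t_\xi=N^{-1/2}\sum_{k\ge2}\xi_kx_k$.
- If not, put $N=d-1$, $K=\lceil(\sqrt d/\Delta)^{1/r}\rceil$, $D=NK$ and

$$t_\xi=N^{-1/2}\sum_{l\ge2}\sum_{j=0}^{K-1}\xi_{lj}\psi(Kz_l-j).\tag{7}$$

In both cases $D\ge n\Delta^a/2$ and $D\ge N\ge(\log n)^2-1$. The function $t_\xi$ is a sum of $N$ independent centred terms bounded by $C/\sqrt N$. Hence $\nu(|t_\xi|>\ell)\le n^{-4}$ for $\ell=C_1\sqrt{\log n}$ and a suitable $C_1\ge4$.

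Put $w^{2s+1}=c_1\Delta^a$ and $\sigma=c_0w^\alpha/\ell$. Choose $\lambda\in[\sigma/(2\ell),\sigma/\ell]$ with $w/\lambda\in\pi\mathbb N$, so that $\lambda\asymp\Delta/\log n$. Take $\xi$ uniform and

$$A=\sigma t_\xi1\{|t_\xi|\le\ell\},\qquad\vartheta=(\sigma t_\xi+\zeta)/\lambda.$$

Under the null, $\zeta=0$. Under the alternative, $\zeta=c_0\lambda^\alpha x_1$ for (i), and $\zeta=c_0\lambda^\alpha\psi(z_1)/\|\psi\|_\infty$ for (ii). By (6), the mode is $\mu=\sigma t_\xi+\zeta$ wherever $|t_\xi|\le\ell$. The coefficients and Hölder norms of $\sigma t_\xi$ are at most $C\sigma/\Delta\to0$, so $\mu\in\Theta$. The targets differ by at least $c\lambda^\alpha$.

To compare the two mixtures, switch the observations from null to alternative one at a time. Consider the switch of observation $i$, and let $\mathcal D$ denote all the others. The joint law of $(\xi,\mathcal D,U_i)$ does not change, and $U_i$ is independent of $(\xi,\mathcal D)$. The density of $Y_i$ given $(\mathcal D,U_i)$ changes by

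$$\zeta\lambda\chi(y/w)\operatorname{Im}\{e^{\mathrm i(y-\zeta)/\lambda}\Phi\},\qquad \Phi=E\{e^{-\mathrm i\sigma t_\xi(U_i)/\lambda}\mid\mathcal D,U_i\}.$$

The switch therefore costs at most $E|\Phi|$ in total variation. Let $\xi'$ be a conditionally independent draw from the posterior given $\mathcal D$. Then

$$E|\Phi|^2=E\int e^{\mathrm i\sigma(t_\xi-t_{\xi'})/\lambda}\,d\nu.$$

Since $w^{2s+1}\le D/(16n)$, Lemma 2 applies. Except with probability $e^{-D/32}$, the vectors $\xi,\xi'$ differ in at least $D/4$ places, and then $\|t_\xi-t_{\xi'}\|\ge1$.

Each of the $N$ independent centred summands $T$ of $\sigma(t_\xi-t_{\xi'})/\lambda$ satisfies $|T|\le C\ell/\sqrt N\le1/2$. With $T'$ an independent copy of $T$,

$$|Ee^{\mathrm iT}|^2=E\cos(T-T')\le1-\tfrac23ET^2.$$

Consequently $E|\Phi|^2\le e^{-\ell^2/3}+e^{-D/32}\le2n^{-4}$. All $n$ switches together cost at most $\sqrt2/n$, which proves this part.

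*The term $\Lambda/\log n$.* Assume $d>0$. Define $t_\xi$ by (7), now with all $N=d$ coordinates and $K=\lceil(\sqrt d/\Lambda)^{1/r}\rceil$. By the definition of $\Lambda$,

$$D=dK\ge n^2\Lambda^a,\qquad n\Lambda^a\le d\le n.\tag{8}$$

Take $\ell$ as before, $w^{2s+1}=c_1\Lambda^a$, $\sigma=c_0w^\alpha/(4\ell)$ and $b_0=c_0/\ell$. Under both hypotheses, $\xi$ is uniform and $B=b_0x_1t_\xi1\{|t_\xi|\le\ell\}$. Under the null, $A=0$ and $\mu=0$. Under the alternative,

$$A=A_\xi=\sigma\{(1-b_0^2)t_\xi+b_0x_1(t_\xi^2-1)\}1\{|t_\xi|\le\ell\}.$$

Where $|t_\xi|\le\ell$, the mode is $A/(1+B)=\sigma(t_\xi-b_0x_1)$. This function belongs to $\Theta$, and $|\beta_1|=\sigma b_0\asymp\Lambda/\log n$.

Write $R=\xi^T\xi'/D=\langle t_\xi,t_{\xi'}\rangle$. Expanding the sums gives $\operatorname{Cov}_\nu(t_\xi^2,t_{\xi'}^2)=2R^2+O(1/d)$. By Hölder's inequality, the truncation changes $A_\xi$ by at most $C\sigma/n$ in norm. Hence

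$$|\langle A_\xi,A_{\xi'}\rangle|\le C\sigma^2(|R|+1/d).\tag{9}$$

The density (5) is the equal mixture of $f_0-2B\chi_2$ and $f_0+2Ay\chi(y/w)$. Reveal which of the two produced each observation. This can only increase total variation.

Observations of the first kind have the same joint law with $\xi$ under both hypotheses. Their likelihood ratios against $f_0$ lie in $[1/2,3/2]$. The posterior density $\Psi$ of $\xi$ given them, relative to the uniform law, is therefore at most $3^n$. Under the null, observations of the second kind have law $\nu\otimes f_0$.

Let $\xi,\xi'$ be conditionally independent draws from $\Psi$, and put $\theta=n\Lambda^a/D$. By (8) and (9), the second moment of the likelihood ratio of the two mixtures is at most

$$E\exp\{Cnw^3|\langle A_\xi,A_{\xi'}\rangle|\}\le E\exp\{Cc_1(\theta|\xi^T\xi'|+1)\}.\tag{10}$$

The Bonami–Beckner inequality [20] states that the Walsh coefficients of $\Psi$ satisfy $\sum_Sx^{|S|}\hat\Psi(S)^2\le\|\Psi\|_{1+x}^2$ for $0\le x\le1$. For a density, the right side is at most $\|\Psi\|_\infty^{2x}$. By (8), $n\theta\le1$ and $D\theta^2\le1$, so

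$$E\big(e^{\pm\theta\xi^T\xi'}\mid\Psi\big)=(\cosh\theta)^D\sum_S(\pm\tanh\theta)^{|S|}\hat\Psi(S)^2\le e^{1/2}3^{2n\theta}\le15.$$

By Jensen's inequality, (10) is at most $(30e)^{Cc_1}$. For small $c_1$, the total variation distance is thus below $1/2$. ∎

### 6.2. Upper Bounds

If $\Delta>(\log n)^{-C_0}$, the zero estimator satisfies Theorem 2 by (A1). We therefore assume the opposite. The logarithmic exponents below do not depend on $C_0$. Hence each fixed positive power of $\Delta$ can be made smaller than any required negative power of $\log n$.

**Lemma 3** With probability at least $1-1/(2n)$, the pilot satisfies $\|\mu_0-\mu\|_*\preceq\Delta$.

*Proof.* Put $w=w_0$ and $\varrho(m)^2=E_\nu\{\min((m-\mu)^2,1)\mid\mathcal A\}$. For $f$ as in (A3), $f(0)-f(y)\asymp\min(y^2,1)$. Both $k_w*f-f$ and its derivative are $O(\Delta)$. Also,

$$\int\{k_w(y)-k_w(y-y')\}^2dy\le Cw^{-3}\min(y'^2,1).$$

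Thus $\Gamma_m=1_{\mathcal A}\{k_w(Y-\mu(U))-k_w(Y-m(U))\}/\nu(\mathcal A)$ satisfies

$$c\varrho^2-C\Delta^2\le E\Gamma_m\le C\varrho^2+C\Delta^2,\qquad E\Gamma_m^2\le\frac{C\varrho^2}{\nu(\mathcal A)w^3},\qquad|\Gamma_m|\le\frac C{\nu(\mathcal A)w}.$$

By Bernstein's inequality and a union bound, the maximizer $\hat m$ over a finite class $\mathcal M$ satisfies, with probability at least $1-n^{-3}$,

$$\varrho(\hat m)^2\le C\Big\{\min_{\mathcal M}\varrho^2+\Delta^2+\frac{\log(n|\mathcal M|)}{n\nu(\mathcal A)w^3}\Big\}.\tag{11}$$

Every element of $\Theta$ is within $C\Delta$ of $S_w$, so the first net has $\log|\mathcal M|\preceq D_w$. By (2) and (11), $\varrho(\tilde\mu)\preceq\Delta$.

The function $t=\tilde\mu-\mu$ is a constant plus independent bounded centred terms. Hence $E_\nu t^4\le C(\|t\|^4+\|t\|^2)$. Since $t^2=\min(|t|,1)\max(|t|,t^2)$, the Cauchy–Schwarz inequality gives $\|t\|^2\le C\varrho(\tilde\mu)(\|t\|+\|t\|^2)$. As $\varrho(\tilde\mu)$ is small, $\|t\|\preceq\Delta$.

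For the cellwise fits, $\log|\mathcal M|\le C\log n$ and $1/\nu(\mathcal A)\le D_w$. The function $t-t_l$ does not depend on $z_l$, so its conditional norm on $\mathcal A$ is at most $\|t\|$. On the cell, $g_l$ is uniformly within $C\Delta$ of a polynomial in the net. Thus (11), the triangle inequality and boundedness of $\check g_l-g_l$ show that its root mean square on the cell is $\preceq\Delta$. Equivalence of norms for polynomials gives the same bound uniformly on the cell.

A union bound covers the at most $Cn$ cells. The true $\mu$ therefore makes the last criterion of Step 1 $\preceq\Delta$, and the triangle inequality finishes the proof. ∎

**Proof of Theorem 2** Lemma 3 settles $s=2$. Let $s>2$, and condition on a pilot with $\|e\|_*\preceq\Delta$.

*Preliminaries.* For a function $F(u)$, let $\|F\|_{(q)}$ be the maximum of $\|F\|_{L_q(\nu)}$ and the essential suprema of $E_\nu(|F|^q\mid Z_l)^{1/q}$, $1\le l\le d$. Write $F\prec x$ if $\|F\|_{(q)}\le(q\log n)^Cx$ for all $q\ge2$. By Hölder's inequality, this relation respects products of boundedly many factors and fixed positive powers. We use three further facts.

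(a) Every additive $t$ satisfies $t\prec\|t\|_*$. This is Bernstein's moment inequality, applied unconditionally and given $Z_l$.

(b) If $F\prec x$ and $t\in S_w$ with $w\in\mathcal W$, then $\|tF\|\preceq x\|t\|$. Use Hölder's inequality with $q=\log n$ and $\|t\|_\infty\le C\sqrt n\|t\|$.

(c) $\|\Pi_wF\|_*\le C\|F\|_{(2)}$. Indeed, the $l$th component of $\Pi_wF$ is the centred cellwise polynomial projection of $E_\nu(F\mid Z_l)$.

Polynomial approximation gives $\|e-\Pi_we\|_*\le Cw^\alpha$. For a random $T\in S_w$, define $V(T)=\sup_{\|t\|\le1}\operatorname{Var}\langle t,T\rangle$. The supremum may be restricted to $S_w$, and

$$ET(u)^2\le\{ET(u)\}^2+CD_wV(T).\tag{12}$$

We prove by induction on $m$ that, for $w\in\mathcal W_m$,

$$\|ET_w-e\|_*\preceq w^\alpha,\qquad V(T_w)\preceq\frac1{nw^3}.\tag{13}$$

This holds for $\mathcal W_0=\{w_0\}$. Assume it for $m$, and fix $w\in\mathcal W_{m+1}\setminus\mathcal W_m$.

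*Mean of $F_0$.* For $0\le j\le J$, put

$$\varphi_j(u)=\frac{f_U(u)f^{(j+1)}(-e(u)|u)}{j!},\qquad \varphi_{j,v}(u)=f_U(u)\,E\{W_{j,v}(\varepsilon+e(u))\mid U=u\}.$$

Define $\dot\varphi_{j,v}$ in the same way from $\dot W_{j,v}$. Integration by parts and the vanishing moments of $k$ give

$$|\varphi_{j,v}-\varphi_j|+|\dot\varphi_{j,v}|\le Cv^{\alpha-j}.$$

For fixed $F$ and $t\in S_w$,

$$E\hat\Pi_w[W_{j,v},F]=\Pi_w(\varphi_{j,v}F),\qquad\operatorname{Var}\langle t,\hat\Pi_w[W_{j,v},F]\rangle\le\frac{C\|tF\|^2}{n'v^{2j+3}}.\tag{14}$$

The same holds with dots. Let $h=-\varphi_{1,b}$. Expanding $f'(0|u)=0$ about $-e(u)$ gives

$$he=\varphi_0+(\varphi_1-\varphi_{1,b})e+\sum_{j=2}^J\varphi_je^j+O(|e|^\alpha).\tag{15}$$

Here $|e|^\alpha\prec\Delta^\alpha\le w^\alpha$.

Let $\underline w=\min\mathcal W_m$. Then $\eta\underline w^\alpha\le2^\alpha w^\alpha$. On the right of (15), replace $e$ by $ET_{\underline w}=\sum_{w'}E\dot T_{w'}$. The error is $\prec(b^{\alpha-1}+\Delta)\underline w^\alpha\le Cw^\alpha$.

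Next expand the coefficients as sums of the $\dot\varphi_{j,v}$. A typical term is

$$\dot\varphi_{j,v}\prod_{i\le j}E\dot T_{w_i}\prec v^{\alpha-j}(w_1\cdots w_j)^\alpha.$$

For fixed $j,w_1,\dots,w_j$, the bounds on the terms violating (4) form a geometric series in $v$. All such terms together are therefore $\prec w^\alpha$. By independence of the copies, the projections of the remaining terms are exactly the means of the summands in (3). Writing $Ht=\Pi_w(ht)$, we obtain

$$EF_0=H\Pi_we+\Pi_w\mathcal R,\qquad\mathcal R\prec w^\alpha,\qquad\|EF_0\|_*\preceq\Delta.\tag{16}$$

*Variance of $F_0$.* By (14), the first term of (3) has $V\preceq1/(nw^3)$. For any other term, write

$$w=w_0^{1+\theta},\qquad w_i=w_0^{1+\theta_i},\qquad v=w_0^y,\qquad\bar\theta=\sum_i\theta_i.$$

Then $0<\theta_i\le\theta\le\alpha-1$ and $y\ge0$. Condition (4) becomes

$$(\alpha-j)y+\alpha\bar\theta\le\alpha(1+\theta-j).\tag{17}$$

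Because $1+\theta\le\alpha$, the pair $(y,\bar\theta)$ lies in the triangle with vertices $(0,0)$, $(1+\theta,0)$ and $(0,\theta)$.

On $\mathcal W$ we have $\mathcal N\le3\Delta^{\kappa/r}\le3$, and $\log\mathcal N$ is convex in $\log w$. With (2), this gives $D_{w_i}/n\le3w_0^{(2\alpha+3)(1-\theta_i/\theta)}$. Put $\omega=3+(2\alpha+3)/\theta$. By (12) and the induction hypothesis,

$$(E\dot T_{w_i}^2)^{1/2}\prec w_0^{\alpha-\omega\theta_i/2}.\tag{18}$$

Fix $t\in S_w$ with $\|t\|\le1$, and condition on the increments. By (14), (18) and (b), the expected conditional variance of the term is $\preceq w_0^{\mathcal E}/(nw^3)$, where

$$\mathcal E=3(1+\theta)-(2j+3)y+2j\alpha-\omega\bar\theta.$$

This is affine in $(y,\bar\theta)$. Its values at the three vertices are $3(1+\theta)+2j\alpha$, $2j(\alpha-1-\theta)$ and $2(j-1)\alpha$. Hence $\mathcal E\ge0$.

The conditional mean is $\langle t,\dot\varphi_{j,v}\prod_i\dot T^{(i)}_{w_i}\rangle$. By the Efron–Stein inequality, its variance is at most

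$$\sum_iV(\dot T_{w_i})\,E\Big\|t\dot\varphi_{j,v}\prod_{i'\ne i}\dot T^{(i')}_{w_{i'}}\Big\|^2\preceq\frac1{nw^3}\sum_iw_0^{\,3(\theta-\theta_i)+2(j-1)\alpha-\omega(\bar\theta-\theta_i)}.$$

For $j=1$, the exponent is $3(\theta-\theta_1)\ge0$. For $j\ge2$, (17) gives $\bar\theta\le\theta-1$, so the exponent is at least $3\theta+2\alpha-\omega(\theta-1)=\omega-3>0$. The number of terms is at most a power of $\log n$. Therefore $V(F_0)\preceq1/(nw^3)$.

*The inversion.* By (A2) and (A3), $h_0(u)=-f_U(u)f''(0|u)\ge2/L^2$. Also $h-h_0\prec\eta$ and $|h|\le1/\tau$. Since $\eta$ is small, (b) shows that the spectrum of the self-adjoint operator $H$ on $S_w$ lies in $[L^{-2},1/\tau]$. The conditional means $E_\nu(h\mid Z_l)$ lie in the same interval. Thus $G=\mathrm{Id}-\tau H$ has norm at most $1-c$.

We also need contraction in $\|\cdot\|_*$. Let $P_l$ be the projection on the piecewise polynomials in $z_l$, constants included. Let $|t|_l$ be the largest root mean square of $P_lt$ on a cell. For $t\in S_w$,

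$$P_lGt=P_l\{(1-\tau h)P_lt\}-\tau P_l\{h(t-P_lt)\}.$$

Since $t-P_lt$ does not depend on $z_l$, this gives $|Gt|_l\le(1-c)|t|_l+\|t\|$. On $S_w$, the norm $\|t\|_*$ is equivalent to $\|t\|+\max_l|t|_l$. Hence

$$\|G^it\|_*\le C(i+1)(1-c)^i\|t\|_*.\tag{19}$$

By (14), $EF_i=G^iEF_0$. So (16) yields

$$ET_w=\Pi_we-G^M\Pi_we+\tau\sum_{i<M}G^i\Pi_w\mathcal R.$$

Together with (c), (19) and the choice of $M$, this proves the first half of (13).

For the second half, $\|EF_i\|_*\preceq\Delta$ uniformly in $i$. By (12), (14) and (b),

$$V(F_{i+1})\le\Big(1+\frac{CD_w}{n'b^5}\Big)V(F_i)+\frac{(\log n)^C\Delta^2}{nb^5}.$$

The choice of $b$ gives $\Delta^2\le b^5$ and $D_w/(nb^5)\le3\Delta^{5\kappa'}$. The factor in parentheses is therefore at most $1+1/M$. Thus $V(F_i)\preceq V(F_0)+1/n$ for $i\le M$, and (13) follows.

*The output.* By Chebyshev's inequality, each copy of $\langle t,T_w\rangle$ is within $2V(T_w)^{1/2}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the same bound holds for all the at most $Cn^2$ medians with probability at least $1-1/(2n)$.

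For $\beta_k$, the error is $\preceq w^\alpha+(nw^3)^{-1/2}$. This is $\preceq w^\alpha$ because $w^\alpha\ge\delta_\beta$.

For $g_l$, the approximation error is $O(w^\alpha)$, and the bias is $\preceq w^\alpha$ by Bessel's inequality. The stochastic error is $\preceq\{w^{-\alpha/r}/(nw^3)\}^{1/2}$, which is at most $w^\alpha$ because $w^\alpha\ge\delta_g$.

In both cases, minimality of $w$ gives $w^\alpha\le2^\alpha\max(\delta,\Delta^\alpha,\rho\Delta^{-\kappa})$, where $\delta$ is the relevant oracle rate. ∎

**Proof of Theorem 3** Condition (A4) holds for large $n$. The inequalities in (i) say exactly that $\Delta^\alpha=O(\delta_\beta)$ and $\rho=O(\delta_\beta)$. They are sufficient by Theorem 2, since $\Delta^{-\kappa}\le n^\kappa$. If one fails, then $\Delta^\alpha/\delta_\beta$ or $\Lambda/\delta_\beta$ grows like a positive power of $n$, and Theorem 1 excludes attainability.

For (ii), $r\ge r_s$ gives $\rho\le\Delta^{ar+1}\le\Delta^\alpha$. The stated inequalities say exactly that $\Delta^\alpha=O(\delta_g)$, and the same argument applies. ∎

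## 7. Conclusion

When the error is centred only by its conditional mode, the rates for individual terms of a partially linear additive model cannot be free of the dimension. Under (A1)–(A4), the other terms cost at least $\Delta^{s-1}$, up to logarithms, and for $r>r_s$ they cost no more. The polynomial oracle region for a linear coefficient is determined for every $r$. We have not determined the exact logarithmic factors. For $r<r_s$, the minimax exponent also remains open when $\rho$ dominates both $\Delta^{s-1}$ and the oracle rate.
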